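\documentclass[12pt]{amsart}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{rem}{Remark}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\sol}{\mathcal{S}}
\newcommand{\Lin}{\mathcal{L}}
\newcommand{\hE}{\widehat{E}}
\newcommand{\hH}{\widehat{H}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dimH}{\dim_{\mathcal{H}}}
\DeclareMathOperator{\ind}{ind}
\DeclareMathOperator{\dir}{dir}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\epi}{epi}
\DeclareMathOperator{\codim}{codim}

\title{A Second-Order Approach to the Representer Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Duval's representer theorem bounds the number of atoms in the solutions of a convex problem with finitely many linear measurements. We extend it to fidelity terms which may be nonconvex and may involve nonlinear or infinitely many measurements. The number of measurements is replaced with an index, equal to the Hausdorff dimension of a set of slopes. For every lower semicontinuous fidelity term, that index is the best possible constant. In the convex case we also compute the gap in Duval's inequality.
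\end{abstract}

\maketitle

Many inverse problems in imaging and statistics are solved by minimizing the sum of a regularizer and a fidelity term,
\begin{equation}\label{P}
  \min_{u\in V}\ R(u)+F(u). \tag{$\mathcal P$}
\end{equation}
Here $V$ is a real vector space, $R$ and $F$ take values in $\RR\cup\{+\infty\}$, and $R$ is convex. We write $\sol$ for the solution set. A representer theorem states that certain points of $\sol$ are convex combinations of a few \emph{atoms}, that is, extreme points of a level set of $R$.

Such theorems usually assume that $F=f\circ\Phi$ with $\Phi:V\to\RR^M$ linear. The sharpest one, due to Duval~\cite{Duv21}, also requires $f$ to be convex. These assumptions exclude nonconvex robust losses, nonlinear forward models, and transport distances.

This note removes them. We determine exactly which lower semicontinuous functions $F$ admit a representer theorem, and with how many atoms.

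\section{Related works and main theorem}

\subsection{Representer theorems.}
The sparsity of total variation minimizers~\cite{FJ75} was extended to general convex regularizers in~\cite{BCC19,BC20}, see also~\cite{Uns21}. It is closely related to the theorem of Dubins and Klee on sections of convex sets~\cite{Dub62,Kle63}.

Let us recall the statement of~\cite[Th.~1]{Duv21}. Let $f$ be convex, let $\Phi$ be linear and surjective, and let $p$ lie in a face of $\sol$ of dimension $j$. Let $\ell$ be the dimension of the minimal face of $\Phi p$ in $\{f\le f(\Phi p)\}$. Then the minimal face of $p$ in
\[
  C=\{u\in V : R(u)\le R(p)\}
\]
has dimension at most
\begin{equation}\label{eq:duval}
\begin{cases}
 M-\ell+j & \text{in all cases},\\
 M-\ell+j-1 & \text{if $R(p)>\inf R$ or $f(\Phi p)>\inf f$},\\
 M-\ell+j-2 & \text{if $R$ is oblique at $p$ and $f$ is oblique at $\Phi p$}.
\end{cases}
\end{equation}
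A convex function is \emph{oblique} at a point if it is finite, affine and nonconstant on some open segment through that point. For instance, a norm is oblique away from the origin.

A nonconvex $f$ is handled in~\cite[Sec.~3.3.2]{BCC19} by fixing the value of $\Phi u$. This loses the term $\ell$, and $\Phi$ must still be linear. Recent work on faces in general vector spaces concerns affine constraints~\cite{WS21,HKW26} or pairs of convex sets~\cite{Sco26}. The dimension counts behind~\eqref{eq:duval} need a subspace of small codimension along which $F$ has an affine majorant exact at $p$. Our argument needs no such subspace, and Section~\ref{sec:ties} gives an example where there is none.

\subsection{Main theorem.}
A \emph{cell} is a nonempty finite-dimensional convex subset of $V$ which is open in its affine hull. A map defined on a set $K\subseteq V$ is called lower semicontinuous (l.s.c.), continuous or $C^2$ if it has that property on every cell contained in $K$. Likewise, $K$ is a \emph{neighborhood of $p$ in $A$} if $K\cap U$ is a neighborhood of $p$ in $U$ for every cell $U$ with $p\in U\subseteq A$. Thus $V$ needs no topology. The function $\chi_A$ equals $0$ on $A$ and $+\infty$ elsewhere.

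We say that a real-valued function $q$ \emph{touches} $G$ on a cell $U$, at $u\in U$, if $q\le G$ on $U$ and $q(u)=G(u)$.

\begin{definition}
The \emph{index} $\ind(G,K)$ of $G:K\to\RR\cup\{+\infty\}$ is the supremum of the dimensions of the cells $U\subseteq K$ on which some strictly convex quadratic polynomial touches $G$. It is $0$ if there is no such cell.
\end{definition}

If $G$ is $C^2$, this is the largest number of positive eigenvalues of its Hessian. The notion is borrowed from potential theory. Up to a sign, functions of bounded index are the real analogues of the $q$-plurisubharmonic functions of~\cite{HM78,Slo84}; see also~\cite{HL09}.

\begin{theorem}\label{thm:main}
Let $R$ be convex, let $F$ be arbitrary, and let $p\in\sol$ with $R(p)+F(p)<+\infty$. Let $K$ be a neighborhood of $p$ in $\dom R$, and let $G$ be an l.s.c.\ function on $K$ such that
\[
  G\ge F \text{ on } K,\qquad G(p)=F(p),\qquad \ind(G,K)\le m<+\infty .
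\]
If $p$ lies in a face of $\conv\sol$ of dimension $j<+\infty$, then its minimal face in $C$ has dimension at most
\begin{equation}\label{eq:k}
 k=\begin{cases}
   m+j-1 & \text{if $R$ is oblique at $p$},\\
   m+j & \text{otherwise}.
 \end{cases}
\end{equation}
One may also take $k=m+j-1$ under the following condition:
\begin{itemize}
\item[(D)] $K$ is a neighborhood of $p$ in $V$, the only finite value of $G$ is $F(p)$, and either $R(p)>\inf R$, or $F$ is convex and $F(p)>\inf F$.
\end{itemize}
\end{theorem}

For an l.s.c.\ fidelity term the simplest choice is $G=F$ and $K=V$. Theorem~\ref{thm:converse} shows that no constant smaller than $\ind(F,V)$ works for all regularizers.

\begin{corollary}\label{cor:atoms}
If in addition $C$ is linearly closed and contains no line, then $p$ is a convex combination of at most $k+1$ extreme points of $C$, or of at most $k$ points which are extreme or lie on extreme rays of $C$.
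\end{corollary}

The index can be bounded with the following rules, proved in Appendix~\ref{sec:rules}.

\begin{proposition}\label{prop:rules}
Let $K\subseteq V$.
\begin{enumerate}
\item[(i)] If $G_1$ and $G_2$ are l.s.c., then
\[
 \ind(G_1+G_2,K)\le\ind(G_1,K)+\ind(G_2,K).
\]
\item[(ii)] Let $f$ be l.s.c.\ on an open set $O\subseteq\RR^M$, and let $\Phi=(\varphi_i)_{i=1}^M:K\to O$ be continuous. Then $\ind(f\circ\Phi,K)\le\ind(f,O)+\nu$, where
\[
 \nu=\sum_{i=1}^M\max\{\ind(\varphi_i,K),\,\ind(-\varphi_i,K)\}.
\]
If $\Phi$ is $C^2$, one may take $\nu=\sup_{\eta\in\RR^M}\ind(\langle\eta,\Phi\rangle,K)$.
\item[(iii)] If $\Phi:K\to\RR^M$ is continuous and its fibers $\Phi^{-1}(w)$ are convex, then $\ind(f\circ\Phi,K)\le M$ for every function $f$.
\item[(iv)] Let $T\subseteq\RR^M$ be nonempty, compact and convex. Suppose that, for every cell $U\subseteq K$, the function $g:K\times T\to\RR$ is continuous on $U\times T$ and concave in each of its two variables there. Then $\max_{\theta\in T}g(\cdot,\theta)$ has index at most $M$ on $K$.
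\end{enumerate}
\end{proposition}

In particular, the first two lines of~\eqref{eq:duval} have the following nonlinear form.

\begin{corollary}\label{cor:nonlinear}
Let $F=f\circ\Phi$, with $f$ arbitrary and $\Phi:V\to\RR^M$ continuous. Let $\nu<+\infty$ be as in Proposition~\ref{prop:rules}(ii) for $K=V$, and let $R$, $p$, $j$ be as in Theorem~\ref{thm:main}. Suppose that $\{f\le f(\Phi(p))\}$ contains a cell of dimension $\ell$ through $\Phi(p)$. Then the minimal face of $p$ in $C$ has dimension at most
\[
 \begin{cases}
  M-\ell+\nu+j-1 & \text{if } R(p)>\inf R,\\
  M-\ell+\nu+j & \text{otherwise}.
 \end{cases}
\]
For any continuous $\Phi$ with convex fibers, the same holds with $\ell=\nu=0$.
\end{corollary}

\begin{rem}
Theorem~\ref{thm:main} contains all three lines of~\eqref{eq:duval}, see Section~\ref{sec:link}. Those bounds are optimal in the worst case, so they cannot be lowered for all convex $f$ and linear $\Phi$. In that setting our contribution is the exact formula of Theorem~\ref{thm:exact}.
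\end{rem}

\begin{rem}
The proof compares $p$ only with points of $K$, so $\sol$ may be taken to be the set of minimizers over $K$. Hence every strict local minimizer obeys~\eqref{eq:k} with $j=0$. Moreover, real-valued concave functions have index $0$. If the regularizer is the sum of a convex and a concave function, the concave part can therefore be moved into $F$ at no cost in $m$.
\end{rem}

\section{Proof of the main result}

\subsection{Reminder on faces.}\label{sec:faces}
The facts in this subsection are standard~\cite{Dub62,Duv21}. For a convex set $A$ and $x\in A$, let
\[
  \dir(x,A)=\{z : x\pm\eps z\in A\text{ for some }\eps>0\}.
\]
This is a linear subspace, and $A\cap(x+\dir(x,A))$ is the minimal face of $A$ containing $x$. The two have the same dimension. If $Z\subseteq\dir(x,A)$ is a finite-dimensional subspace, then $A$ contains a neighborhood of $x$ in $x+Z$. Moreover, for $x',x''\in A$ and $0<\theta\le1$,
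\begin{equation}\label{eq:monotone}
 \dir(x',A)\subseteq\dir(\theta x'+(1-\theta)x'',A).
\end{equation}
The set $A$ is \emph{linearly closed} if it meets every line in a closed set.

Let $g$ be convex and finite at $x$. The space $\dir((x,g(x)),\epi g)$ contains no vertical line, so it is the graph of a linear form $\lambda$ on some subspace $\Lin(g,x)$. On any finite-dimensional subspace of $\Lin(g,x)$ we have $g(x\pm z)\le g(x)\pm\lambda(z)$ for small $z$, and convexity forces equality. Thus $\Lin(g,x)$ is the set of directions along which $g$ is affine near $x$. We have $\ker\lambda=\dir(x,\{g\le g(x)\})$, and $g$ is oblique at $x$ exactly when $\lambda\neq0$.

From now on we write
\[
  E=\dir(p,C),\qquad \hE=\Lin(R,p),\qquad J=\dir(p,\conv\sol).
\]
Then $E$ is a hyperplane of $\hE$ if $R$ is oblique at $p$, and $E=\hE$ otherwise.

\subsection{Elementary properties of the index.}
We give each cell an arbitrary Euclidean structure. If a strictly convex quadratic $q$ touches $G$ on $U$ at $u$, then
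\begin{equation}\label{eq:midpoint}
  G(u+z)+G(u-z)>2G(u)\qquad\text{whenever } z\neq0 \text{ and } u\pm z\in U .
\end{equation}
After subtracting a small multiple of $|\cdot-u|^2$ from $q$, we may also assume that $q<G$ on $U\setminus\{u\}$. We then say that $q$ touches $G$ \emph{strictly}.

\begin{lemma}\label{lem:basic}
\leavevmode
\begin{enumerate}
\item[(a)] Adding an affine function does not change the index. Replacing $G$ with $\min(G,L)$, $L\in\RR$, does not increase it.
\item[(b)] If $A$ is an affine map with $A(K)\subseteq K'$, then $\ind(G\circ A,K)\le\ind(G,K')$.
\item[(c)] Suppose that $G(u)$ is finite and that, on a cell in $K$,
\begin{equation}\label{eq:jet}
 G(u+z)\ge G(u)+\langle b,z\rangle+\tfrac12\langle Yz,z\rangle+o(|z|^2)
\end{equation}
with $Y$ symmetric. Then $Y$ has at most $\ind(G,K)$ positive eigenvalues.
\item[(d)] A uniform limit of continuous functions of index at most $m$ has index at most $m$.
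\end{enumerate}
\end{lemma}

\begin{proof}
(a) The first claim is clear. A quadratic which touches $\min(G,L)$ touches $G$ or the constant $L$, and~\eqref{eq:midpoint} excludes the latter in positive dimension.

(b) If $q$ touches $G\circ A$ on $U$, then $A$ is injective on $U$ by~\eqref{eq:midpoint}. Hence $q\circ A^{-1}$ touches $G$ on the cell $A(U)$.

(c) The quadratic $G(u)+\langle b,z\rangle+\frac14\langle Yz,z\rangle$ touches $G(u+z)$ on a small ball in the sum of the positive eigenspaces of $Y$.

(d) Let $q$ touch the limit strictly at $u$, and fix a small ball around $u$. If $G'$ is uniformly close to the limit, then $G'-q$ is larger on the boundary sphere than at $u$. It has an interior minimum, so $q$ plus a constant touches $G'$.
\end{proof}

\subsection{Faces of a set of minimizers.}
The next lemma takes the place of the dimension count in~\cite{Duv21}. Its perturbation argument is in the spirit of Asplund's approximation of extreme points by exposed ones~\cite{Asp63}.

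\begin{lemma}\label{lem:key}
Let $B$ be a closed ball of dimension $n$, with interior $B^\circ$. Let $g:B\to\RR\cup\{+\infty\}$ be l.s.c.\ and not identically $+\infty$, and let $N$ be its set of minimizers. Then, for every $x\in N\cap B^\circ$,
\[
  \dim\dir(x,\conv N)\ge n-\ind(g,B^\circ).
\]
\end{lemma}

\begin{proof}
Let $Z$ be a linear complement of $\dir(x,\conv N)$. We must prove $\dim Z\le\ind(g,B^\circ)$, and we may assume $Z\ne\{0\}$. Let $\Gamma$ be the boundary sphere of the ball $B'=B\cap(x+Z)$.

By the choice of $Z$, the point $x$ is extreme in $\conv(N\cap B')$. Since $x\notin\Gamma$, it lies outside $\conv(N\cap\Gamma)$, which is compact and possibly empty. Hence some affine function vanishes at $x$ and is negative on $N\cap\Gamma$. Adding a small multiple of $|\cdot-x|^2$ gives a strictly convex quadratic $q$ with the same two properties.

Where $q<0$ we have $g-\eps q>g(x)$ for every $\eps>0$. The compact set $\Gamma\cap\{q\ge0\}$ does not meet $N$, so the infimum of $g$ on it exceeds $g(x)$. For small $\eps>0$ we therefore have
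\[
  g-\eps q>g(x)=(g-\eps q)(x)\qquad\text{on }\Gamma .
\]
Thus $g-\eps q$ attains its minimum over $B'$ in the relative interior of $B'$. On that cell, $\eps q$ plus a constant touches $g$.
\end{proof}

\subsection{Conclusion of the proof of Theorem~\ref{thm:main}.}
We prove, without assuming that $j$ is finite, that
\begin{equation}\label{eq:codim}
 \codim_{\hE}(\hE\cap J)\le m,
 \qquad\text{and}\qquad
 \codim_{E}(E\cap J)\le m-1\ \text{ under (D)}.
\end{equation}
Since $\dim J\le j$, the theorem follows.

Let $Z\subseteq\hE$ be a finite-dimensional subspace with $Z\cap J=\{0\}$. A small closed ball $B$ around $p$ in $p+Z$ lies in a cell of $K$ on which $R$ is affine. The function $g=R+G$ is l.s.c.\ on $B$ and has index at most $m$ on $B^\circ$. Since $g\ge R+F$, with equality at $p$, its set of minimizers $N$ satisfies $p\in N\subseteq\sol$. Hence
\[
 \dir(p,\conv N)\subseteq Z\cap J=\{0\},
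\]
and Lemma~\ref{lem:key} gives $\dim Z\le m$. This proves the first inequality.

Now assume (D). We adapt the descent argument of~\cite[Lem.~2]{Duv21}. Choose $v$ with $R(p+v)<R(p)$ in the first alternative of (D), and with $F(p-v)<F(p)$ in the second. Then $v\notin E$. Indeed, $R$ is constant near $p$ along each direction of $E$. If $v$ were in $E$, this would contradict the convexity of $R$ in the first case and the optimality of $p$ in the second.

Let $Z\subseteq E$ be finite-dimensional with $Z\cap J=\{0\}$, and choose a Euclidean structure on $Z\oplus\RR v$ with $v\perp Z$. Take a closed ball $B$ around $p$ in $p+Z+\RR v$, contained in a cell of $K$. Choose it so small that each $u=p+z+tv\in B$ satisfies $|t|\le\frac12$ and $[p,p+2z]\subseteq C$.

We claim that $G(u)=+\infty$ when $t>0$. Otherwise $F(u)\le F(p)$. In the first case,
\[
 u=t(p+v)+(1-t)\Bigl(p+\frac{z}{1-t}\Bigr)
\]
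gives $R(u)<R(p)$. In the second case, the point
\[
 u'=\frac{u+t(p-v)}{1+t}=p+\frac{z}{1+t}
\]
satisfies $F(u')<F(p)$ and $R(u')\le R(p)$. Both contradict the optimality of $p$.

It follows that $g(u)=G(u)-t$ is minimal on $B$ exactly where $t=0$ and $G$ is finite. Its set of minimizers contains $p$ and lies in $\sol\cap(p+Z)$. Lemma~\ref{lem:key} gives $\dim Z+1\le m$, which proves the second inequality. \qed

\subsection{Proof of the corollaries.}
Under the assumptions of Corollary~\ref{cor:atoms}, the face $C\cap(p+E)$ is closed, contains no line, and has dimension at most $k$. By Klee's theorem~\cite[Th.~3]{Kle63}, each point of such a set is a convex combination of at most $k+1$ of its extreme points, or of at most $k$ points which are extreme or lie on its extreme rays. Extreme points and extreme rays of a face of $C$ are extreme in $C$.

For Corollary~\ref{cor:nonlinear}, let $A$ be the affine hull of the given cell. Let $O$ be an open ball around $\Phi(p)$ such that $A\cap O$ lies in that cell. The function $\chi_A$ factors through an affine map onto $\RR^{M-\ell}$, so its index is at most $M-\ell$ by Lemma~\ref{lem:basic}(b). Apply Theorem~\ref{thm:main} with
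\begin{equation}\label{eq:majorant}
  G=F(p)+\chi_A\circ\Phi,\qquad K=\Phi^{-1}(O).
\end{equation}
Proposition~\ref{prop:rules}(ii) allows $m=M-\ell+\nu$, and (D) holds if $R(p)>\inf R$. When the fibers are convex, take $A=\{\Phi(p)\}$ and use Proposition~\ref{prop:rules}(iii). \qed

\subsection{Link with Duval's theorem.}\label{sec:link}
Let $f$ be convex and $\Phi$ linear and surjective, so that $\conv\sol=\sol$ and $\inf F=\inf f$. The choice~\eqref{eq:majorant} has $m=M-\ell$ and gives the first two lines of~\eqref{eq:duval}.

If $f$ is oblique at $\Phi p$, it coincides near $\Phi p$ with an affine function $a$ on an affine space $\widehat A$ of dimension $\ell+1$. Then $G=(a+\chi_{\widehat A})\circ\Phi$ is admissible on a neighborhood of $p$, with $m=M-\ell-1$. This gives the third line.

\section{Level sets containing lines}

Spline regularizers vanish on a space of polynomials, so their level sets contain lines. As in~\cite{BCC19,Duv21}, we pass to a quotient. Assume that $C$ is linearly closed, let $\Lambda=\{z: C+\RR z\subseteq C\}$ be its lineality space, and let $\pi:V\to V/\Lambda$ be the canonical map.

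\begin{theorem}\label{thm:lines}
Let $R$, $F$, $p$, $K$, $G$, $m$ be as in Theorem~\ref{thm:main}. Let $\Lambda_0$ be a subspace of $\Lambda\cap J$ such that $j=\dim(J/\Lambda_0)$ is finite, and define $k$ as in Theorem~\ref{thm:main} with this value of $j$. Then $d=\dim(\Lambda/\Lambda_0)$ is finite, and the minimal face of $\pi(p)$ in $\pi(C)$ has dimension at most $k-d$. The representation of Corollary~\ref{cor:atoms} holds for $\pi(p)$ and $\pi(C)$, with $k-d$ in place of $k$.
\end{theorem}

\begin{proof}
We have $\Lambda_0\subseteq\Lambda\subseteq E$, and~\eqref{eq:codim} gives $\dim(E/\Lambda_0)\le k$. Since $C=\pi^{-1}(\pi(C))$, we have $\dir(\pi(p),\pi(C))=E/\Lambda$, which has dimension at most $k-d$. The set $\pi(C)$ is linearly closed and contains no line, so Klee's theorem applies as before.
\end{proof}

For convex $f$ and linear $\Phi$, the choice $\Lambda_0=\Lambda\cap\ker\Phi$ gives $d=\dim\Phi(\Lambda)$ and recovers~\cite[Th.~2]{Duv21}.

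\section{Is it optimal?}

\subsection{Optimality for each fidelity term.}
In Hilbert spaces, Argyriou, Micchelli and Pontil~\cite{AMP09} asked which regularizers admit a representer theorem. We answer the corresponding question for fidelity terms in the present setting.

For a cell $U$, let $\Sigma(F,U)$ be the set of \emph{supporting slopes} of $F$. These are the vectors $\xi$ parallel to $U$ such that $F-\langle\xi,\cdot\rangle$ has a finite local minimum on $U$. We write $\dimH$ for the Hausdorff dimension, with $\dimH\emptyset=0$.

\begin{theorem}\label{thm:converse}
Let $F$ be l.s.c.\ on $K\subseteq V$ and let $m\ge0$ be an integer. The following are equivalent.
\begin{enumerate}
\item[(a)] $\ind(F,K)\le m$.
\item[(b)] For every convex $R$ with $\dom R\subseteq K$, the bound~\eqref{eq:k} holds at every solution of~\eqref{P} with finite value and finite $j$.
\item[(c)] $\dimH\Sigma(F,U)\le m$ for every cell $U\subseteq K$.
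\item[(d)] $\Sigma(F,U)$ has empty interior for every cell $U\subseteq K$ of dimension $m+1$.
\end{enumerate}
In particular, $\ind(F,K)=\sup_{U}\dimH\Sigma(F,U)$.
\end{theorem}

We use a classical fact~\cite{AK52,AAC92}: if $g:\RR^n\to\RR$ is convex and $0\le m<n$, then $\{\xi:\dim\partial g(\xi)\ge n-m\}$ has Hausdorff dimension at most $m$.

\begin{proof}
Theorem~\ref{thm:main} shows that (a) implies (b), and (c) clearly implies (d).

Assume (a), and let $U$ have dimension $n>m$, since otherwise (c) is trivial. Consider the countably many closed balls $B\subseteq U$ with rational center and radius on which $F\not\equiv+\infty$. For each of them,
\[
  g_B(\xi)=\max_{u\in B}\ \langle\xi,u\rangle-F(u)
\]
is a finite convex function. If $\xi\in\Sigma(F,U)$, then for some $B$ the set $N$ of maximizers meets $B^\circ$. Lemma~\ref{lem:key} gives $\dim\conv N\ge n-m$. As $N\subseteq\partial g_B(\xi)$, the set $\Sigma(F,U)$ is covered by countably many sets of dimension at most $m$. This proves (c).

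Assume that (a) fails. Then a strictly convex quadratic $q$ touches $F$ at some point $p$ of a cell $U$ of dimension $m+1$. Put $\xi_0=\nabla q(p)$. For every $\xi$ close to $\xi_0$, the function $F-\langle\xi,\cdot\rangle$ is larger on a fixed small sphere around $p$ than at $p$. Hence $\xi\in\Sigma(F,U)$, and (d) fails.

Next, let $\Delta\subseteq U$ be a closed simplex of dimension $m+1$ with $p$ in its interior. Let $R=-\langle\xi_0,\cdot\rangle$ on $\Delta$ and $R=+\infty$ elsewhere. Then $p$ is the unique solution of~\eqref{P}, so $j=0$, whereas $\dim\hE=m+1$. Thus $\dim E=k+1$ in either case of~\eqref{eq:k}, and (b) fails.
\end{proof}

For example, let $F$ be differentiable on a normed space. If the set of its derivatives has Hausdorff dimension less than $m+1$ in the dual norm, then (d) holds, and so does~\eqref{eq:k}. Linear measurements are the case where that set lies in an $M$-dimensional subspace.

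The term $\nu$ in Proposition~\ref{prop:rules}(ii) is needed. On $\RR^M\times\RR^\nu$, take
\[
 \Phi(x,z)=(x_1+|z|^2,x_2,\dots,x_M),\qquad f(w)=w_1+|w|^2 .
\]
The Hessian of $f\circ\Phi$ at the origin is positive definite, so the index is $M+\nu$.

\subsection{The exact count in the convex case.}
Duval observes that~\eqref{eq:duval} can be far from tight for a given problem, and he explains this informally by counting degrees of freedom~\cite[Sec.~4.3]{Duv21}. The index of the value function makes such a count precise.

Let $R$ and $f$ be convex and $\Phi:V\to\RR^M$ linear. Assume that
\[
  v(y)=\inf_{u\in V}\ R(u)+f(\Phi u-y)
\]
is finite and attained for every $y$ in an open set $O\subseteq\RR^M$. The function $v$ is convex. Given a solution $p$ at $y$, the set $\partial v(y)$ consists of the \emph{dual certificates}, that is, the vectors $\eta$ with $\Phi^*\eta\in\partial R(p)$ and $-\eta\in\partial f(\Phi p-y)$. Define
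\[
  c(y)=M-\dim\Lin(v,y),\qquad
  \delta(y)=\lim_{\rho\to0}\ \dimH\bigcup_{|y'-y|<\rho}\partial v(y').
\]
Thus $\delta(y)$ counts the degrees of freedom of the certificates for data near $y$.

\begin{theorem}\label{thm:exact}
Let $p$ be a solution at $y\in O$, whose minimal face in the solution set has dimension $j<+\infty$. Let $\ell$ be as in~\eqref{eq:duval} for $f(\cdot-y)$. Let $\omega\in\{0,1,2\}$ count the oblique functions among $R$ at $p$ and $f$ at $\Phi p-y$. Then
\begin{equation}\label{eq:exact}
  \dim E\le M-\ell+j-\omega-c(y).
\end{equation}
Equality holds if $p$ is in the relative algebraic interior of the solution set, in particular if the solution is unique. Moreover, $\delta$ is integer-valued, $c\le\delta$ on $O$, and $c=\delta$ on a dense $G_\delta$ subset of $O$.
\end{theorem}

The first part evaluates the codimension which is bounded from below in~\cite[Lem.~2]{Duv21}. See~\cite{Sco26} for related results on faces of sums and differences.

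\begin{proof}
Let $r=\Phi p-y$ and $\hH=\Lin(f,r)$. Two convex functions whose sum is constant on a segment are both affine on it, and an affine function with an interior minimum is constant. Hence $J=\hE\cap\Phi^{-1}(\hH)$, and
\[
 \dim E+\ell+\omega=\dim\hE+\dim\hH=j+\dim(\Phi\hE+\hH).
\]
For $e\in\hE$ and $h\in\hH$ we have
\[
 v(y+t(\Phi e-h))\le R(p+te)+f(r+th).
\]
The right-hand side is affine for small $|t|$, and equality holds at $t=0$. By convexity the left-hand side is affine too. So $\Phi\hE+\hH\subseteq\Lin(v,y)$, which gives~\eqref{eq:exact}.

Now let $p$ be interior, and let $w\in\Lin(v,y)$ be small. Take solutions $u^\pm$ at $y\pm w$, and put $r^\pm=\Phi u^\pm-(y\pm w)$. Let $\bar u$ be the midpoint of $u^\pm$, and let $\bar r=\Phi\bar u-y$ be that of $r^\pm$. Then
\[
 v(y)\le R(\bar u)+f(\bar r)\le\tfrac12\sum_{\pm}\bigl(R(u^\pm)+f(r^\pm)\bigr)=v(y).
\]
Hence $\bar u$ is a solution at $y$, the vector $e=u^+-\bar u$ lies in $\Lin(R,\bar u)$, and $h=r^+-\bar r$ lies in $\Lin(f,\bar r)$. Also $w=\Phi e-h$.

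Since $p$ is interior, $p=\theta\bar u+(1-\theta)u'$ for some solution $u'$ and some $\theta\in(0,1]$. Both terms of the objective are affine on $[\bar u,u']$. Applying~\eqref{eq:monotone} to the two epigraphs gives $e\in\hE$ and $h\in\hH$. Thus $\Phi\hE+\hH=\Lin(v,y)$, and~\eqref{eq:exact} is an equality.

Next we claim that, for every open ball $O'\subseteq O$,
\begin{equation}\label{eq:three}
  \max_{O'}c=\ind(v,O')=\dimH\partial v(O').
\end{equation}
If a strictly convex quadratic touches $v$ at $y$ on a cell, then by~\eqref{eq:midpoint} the directions of that cell meet $\Lin(v,y)$ only at $0$. So $\ind(v,O')\le\max_{O'}c$. Conversely, let $y\in O'$ and $\eta\in\partial v(y)$. Apply Lemma~\ref{lem:key} to $v-\langle\eta,\cdot\rangle$ on a small ball around $y$. The set $N$ is convex and $\dir(y,N)\subseteq\Lin(v,y)$, so $c(y)\le\ind(v,O')$.

For the second equality, note that $\Sigma(v,O')=\partial v(O')$. By the Hahn--Banach theorem, $\Sigma(v,U)$ lies in a linear projection of that set for every cell $U\subseteq O'$. Theorem~\ref{thm:converse} then gives~\eqref{eq:three}.

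By~\eqref{eq:three}, $\delta$ is the upper semicontinuous envelope of $c$. It takes finitely many integer values, so it is locally constant on a dense open set. In an open set where $\delta\equiv\delta_0$, the set $\{c=\delta_0\}=\{c\ge\delta_0\}$ is dense. It remains to see that it is a $G_\delta$.

We have $\dim\Lin(v,y)\ge s$ if and only if there are an integer $n\ge1$ and orthonormal vectors $w_1,\dots,w_s$ such that $\operatorname{dist}(y,\RR^M\setminus O)\ge 2/n$ and
\[
 v(y+w_i/n)+v(y-w_i/n)=2v(y)\qquad(1\le i\le s).
\]
For fixed $n$ these points $y$ form a closed set. Hence $\{c<\delta_0\}$ is an $F_\sigma$.
\end{proof}

\subsection{Three fidelity terms.}
\emph{A robust loss.} Let $R$ be the total variation norm of Radon measures on a compact set. Let $\Phi$ be linear and
\[
 F(u)=\sum_{i=1}^M\log\bigl(1+(\Phi u-y)_i^2\bigr).
\]
The function $\log(1+t^2)$ has negative second derivative for $|t|>1$. So, near $p$, the index of $F$ is at most the number $m$ of \emph{inliers}, that is, of indices with $|(\Phi p-y)_i|\le1$. Every extreme point $p$ of $\conv\sol$ is therefore a combination of at most $m$ Dirac masses. The bound of~\cite{BCC19} is $M$.

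\emph{An estimator as a measurement.} Let $\Omega$ and $T\subseteq\RR^M$ be compact, and let $L$ be continuous on $\Omega\times T$. Assume that $\dom R$ is a set of measures $u$ for which $\theta\mapsto\int L(x,\theta)\,\mathrm du(x)$ has a unique minimizer $\Phi(u)$ in $T$. Then $\Phi$ is continuous and its fibers are convex. For any $f$, Theorem~\ref{thm:main} applies to $F=f\circ\Phi$ with $G=F(p)+\chi_{\{\Phi=\Phi(p)\}}$ and $m=M$. No smoothness or convexity of $L$ is needed.

\emph{A transport distance.} Let $V$ consist of the functions in $BV(\RR^2)$ which vanish outside a compact set $\Omega$, and let $R(u)=|Du|(\RR^2)+\chi_{\{u\ge0\}}(u)$. Let $F(u)$ be the squared Wasserstein distance from $u$ to a probability measure $\sum_{i=1}^M\mu_i\delta_{x_i}$. For $u\ge0$, Kantorovich duality gives
\[
 F(u)=\chi_{\{1\}}\Bigl(\int u\Bigr)
 +\max_{\theta\in T}\ \int\min_i\bigl(|x-x_i|^2-\theta_i\bigr)u(x)\,\mathrm dx+\sum_i\mu_i\theta_i ,
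\]
where $T$ is a large cube in $\{\theta_M=0\}$. This formula involves infinitely many linear forms of $u$ when $M\ge2$. Still, Proposition~\ref{prop:rules}(i) and (iv) give $\ind(F,\dom R)\le 1+(M-1)$.

By the coarea formula, the extreme points of $C$ are multiples of indicator functions. Hence every extreme solution is a combination of at most $M$ indicator functions. For linear objectives, sparsity results of this type are known~\cite{YKW22}.

\subsection{Can one reduce to linear measurements?}\label{sec:ties}
In the first and third examples, one could also build by hand a convex majorant with finitely many linear measurements and apply~\eqref{eq:duval}. In general this loses an unbounded factor.

Let $\psi_1,\dots,\psi_n$ be affine functions on $V$, such as the scores of $n$ classes at one sample. Let $D$ be the set where the largest score is attained at least twice, so that the sample lies on a decision boundary. This is a tropical hypersurface; see~\cite{NS16} for related convexity properties.

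We claim that $\ind(\chi_D,V)\le1$. Suppose that a strictly convex quadratic $q$ touches $\chi_D$ at $u$ on a two-dimensional cell. Then $q>0$ on a small closed half-circle centered at $u$, which therefore avoids $D$. By connectedness, one score is strictly the largest on the whole half-circle. It is then strictly the largest at $u$, the midpoint of the two ends. This contradicts $u\in D$.

By Proposition~\ref{prop:rules}(i), $M$ such constraints count as $M$ measurements, whatever the number of classes.

On the other hand, suppose that all $n$ scores are equal at $p$ and that the differences $\psi_i-\psi_n$, $i<n$, are linearly independent. Let $Z$ be a subspace such that $D$ contains an open segment through $p$ in every direction of $Z$. The linear parts of the $\psi_i$, restricted to $Z$, have as convex hull a polytope of dimension $s\ge n-1-\codim Z$. Each vertex is exposed by a vector of $Z$, so it must occur for two indices. Hence $2(s+1)\le n$, and $\codim Z\ge n/2$. Thus any convex majorant $f\circ\Phi$ of $\chi_D$ which is exact at $p$ has $M-\ell\ge n/2$, while the index is at most $1$.

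\section{Conclusion}
The representer theorem requires neither a convex fidelity term nor finitely many linear measurements. For an l.s.c.\ fidelity term, it holds uniformly over convex regularizers exactly when the index is finite, and the index is the optimal constant. For convex problems with linear measurements and generic data, the remaining gap at a unique solution is given by the dimension of the family of nearby dual certificates.

\appendix
\section{Proof of Proposition~\ref{prop:rules}}\label{sec:rules}

\subsection*{Sums.}
Statement (i) is the real counterpart of Slodkowski's addition theorem~\cite{Slo84}. We derive it from the following form of the theorem on sums~\cite[Th.~3.2]{CIL92}.

\emph{Let $g_1,g_2$ be real-valued l.s.c.\ functions on open subsets of $\RR^n$, and let $\phi$ be $C^2$. Suppose that $g_1(x)+g_2(x')-\phi(x,x')$ has a local minimum at a point where $D^2\phi=A$. Then for every $\eps>0$ there are symmetric matrices $Y_1,Y_2$ with
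\[
 \operatorname{diag}(Y_1,Y_2)\succeq A-\eps A^2,
\]
where each $Y_i$ is a limit of matrices which satisfy~\eqref{eq:jet} for $g_i$ at some points.}

Let $m_i=\ind(G_i,K)$. Let $q$, with Hessian $Q\succ0$, touch $G_1+G_2$ strictly at $u$ on a cell of dimension $n$. Fix a closed ball $B$ around $u$ in that cell. Both $G_i$ are bounded below on $B$. So, for $L$ large, $q$ still touches $g_1+g_2$ strictly at $u$ on $B$, where $g_i=\min(G_i,L)$. By Lemma~\ref{lem:basic}(a), $g_i$ has index at most $m_i$.

Let $\phi(x,x')=q(x)-\frac\alpha2|x-x'|^2$. The minimum of $g_1(x)+g_2(x')-\phi(x,x')$ over $B\times B$ is at most $0$. As $\alpha\to\infty$, every cluster point of the minimizers has the form $(x,x)$ with $(g_1+g_2-q)(x)\le0$, so $x=u$. Hence the minimizers are interior for large $\alpha$.

Apply the theorem on sums at such a minimizer. The matrix $A$ maps $(z,z)$ to $(Qz,0)$, so
\[
  Y_1+Y_2\succeq Q-\eps Q^2\succ0\qquad\text{for small }\eps .
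\]
By Lemma~\ref{lem:basic}(c) and the continuity of eigenvalues, $Y_i$ is negative semidefinite on a subspace of codimension at most $m_i$. These two subspaces meet only at $0$, so $n\le m_1+m_2$.

\subsection*{Continuous measurements.}
We first show that a continuous real function $h$ on a cell $W$ satisfies
\begin{equation}\label{eq:level}
 \ind(\chi_{\{h=0\}},W)\le1+\max\{\ind(h,W),\ind(-h,W)\}.
\end{equation}
Let a strictly convex quadratic $q$ touch $\chi_{\{h=0\}}$ at $u$ on a cell of dimension $n\ge2$. Take a small closed half-ball centered at $u$ on which $\langle\nabla q(u),\cdot-u\rangle\ge0$. With $u$ removed, it is connected and $q>0$ on it, so $h$ has a constant nonzero sign there. On the flat side of the half-ball, $u$ is thus the only minimizer of $h$ or of $-h$. By Lemma~\ref{lem:key}, one of them has index at least $n-1$. This proves~\eqref{eq:level}.

Now let a strictly convex quadratic $q$ touch $f\circ\Phi$ at $u_0$ on a cell $U$ of dimension $n$. Let $O'\subseteq O$ be an open ball around $\Phi(u_0)$, and define on $U\times O'$
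\[
 \Psi(u,w)=f(w)+\sum_{i=1}^M\chi_{\{0\}}\bigl(\varphi_i(u)-w_i\bigr)-\langle\nabla q(u_0),u-u_0\rangle .
\]
By (i), \eqref{eq:level} and Lemma~\ref{lem:basic}, the index of $\Psi$ is at most $\ind(f,O)+M+\nu$. Its only minimizer is $(u_0,\Phi(u_0))$, so its index is at least $n+M$ by Lemma~\ref{lem:key}. Hence $n\le\ind(f,O)+\nu$.

\subsection*{Smooth measurements.}
Let $\Phi$ be $C^2$, take the second value of $\nu$, and let $q$ be as above, touching strictly. We use a penalization, as is customary for second-order conditions without constraint qualification~\cite{Aru00}. Put
\[
 \phi(u,w)=q(u)-\tfrac\alpha2|w-\Phi(u)|^2 .
\]
Minimize $f(w)-\phi(u,w)$ over a product of small closed balls around $u_0$ and $\Phi(u_0)$. As in the proof of (i), the minimizers tend to $(u_0,\Phi(u_0))$ when $\alpha\to\infty$. So there is an interior minimizer $(u,w)$ for large $\alpha$. By Lemma~\ref{lem:basic}(b) and (c), $D^2\phi(u,w)$ has at most $\ind(f,O)$ positive eigenvalues.

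On the vectors $(z,D\Phi(u)z)$, that quadratic form equals
\[
  D^2q[z,z]-\langle\eta,D^2\Phi(u)[z,z]\rangle,
  \qquad \eta=\alpha(\Phi(u)-w).
\]
By Lemma~\ref{lem:basic}(c), $\langle\eta,D^2\Phi(u)\rangle$ is negative semidefinite on a subspace of dimension at least $n-\nu$. The displayed form is positive definite there. Hence $n-\nu\le\ind(f,O)$, which completes the proof of (ii).

\subsection*{Convex fibers.}
Suppose that a strictly convex quadratic touches $f\circ\Phi$ at $u$ on a cell of dimension $M+1$. The Borsuk--Ulam theorem states that a continuous map from the sphere $S^M$ to $\RR^M$ takes the same value at two antipodal points. So there is a small $z\ne0$ with $\Phi(u+z)=\Phi(u-z)$. As the fibers are convex, this common value is $\Phi(u)$. This contradicts~\eqref{eq:midpoint} and proves (iii).

\subsection*{Maxima.}
Put $g_\eps(u,\theta)=g(u,\theta)-\eps|\theta|^2$ and $G_\eps=\max_{\theta\in T}g_\eps(\cdot,\theta)$. The maximizer $\theta(u)$ is unique, hence continuous on cells. Given a point $u$ in a cell of dimension $M+1$, the Borsuk--Ulam theorem provides a small $z\neq0$ with $\theta(u+z)=\theta(u-z)=:\theta$. By concavity in $u$,
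\[
 2G_\eps(u)\ge 2g_\eps(u,\theta)\ge g_\eps(u+z,\theta)+g_\eps(u-z,\theta)=G_\eps(u+z)+G_\eps(u-z).
\]
In view of~\eqref{eq:midpoint}, $G_\eps$ has index at most $M$. Letting $\eps\to0$ and using Lemma~\ref{lem:basic}(d) proves (iv). \qed

\end{document}
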